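\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sub}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Cl}{\mathcal O}
\newcommand{\Sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Inverse Decomposition of Positive Definite Operators:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolinsky and Zuk proved that if a subspace $\Sub$ of symmetric matrices meets the positive semidefinite cone only at the origin, then each positive definite matrix equals $B^{-1}+C$ for exactly one $C\in\Sub$ and one positive definite $B\in\Sub^\perp$. They proposed extending this theorem to operators. We determine when the extension holds. For a closed subspace $\Sub$ of the trace class, every positive invertible operator decomposes if and only if their condition holds and the trace norm is equivalent to the operator norm on $\Sub$.

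For an arbitrary $\Sub$, we let the operator vary, and $C$ range, within a Schatten class of exponent $1\le p<\infty$ or a more general ideal. We prove a trichotomy: every operator has exactly one decomposition, or every operator has a continuum of them, or a generic operator has none. A linear splitting condition decides which case occurs. All three do occur, and the necessity of the linear condition breaks down for the ideal of compact operators. Applications are given to positive definite completion on arbitrary infinite graphs and to a bilinear triangular decomposition of operators.
\end{abstract}

\noindent\textbf{Key words.} positive definite operators, inverse decomposition, Schatten classes, Carleman determinant, positive definite completion, triangular truncation

\smallskip
\noindent\textbf{MSC codes.} 47B65, 47B10, 47A57, 15B48

\section{Introduction}
\label{sec:intro}

This paper concerns the equation $A=B^{-1}+C$. Here $A$ is a given positive definite operator on a Hilbert space, $C$ must belong to a given linear subspace $\Sub$, and $B$ must be positive definite and trace-orthogonal to $\Sub$. For real symmetric matrices, the main theorem of Dolinsky and Zuk \cite[Theorem~2.1]{DZ} says that the equation is uniquely solvable for all $A$ exactly when $0$ is the only positive semidefinite element of $\Sub$. In their concluding section they suggest that the theory should carry over to infinite dimension. We show that it does not carry over as stated, and we find the conditions that replace theirs.

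Theorem~\ref{thm:all} characterizes the closed subspaces of the trace class for which every $A$ decomposes. In finite dimension it is the theorem of \cite{DZ}. Our main result, Theorem~\ref{thm:main}, covers arbitrary subspaces. In its simplest case $\Sub$ consists of traceless operators, $A-I$ lies in a Schatten class of exponent $1\le p<\infty$, and $C$ lies in the closure of $\Sub$ in that class. Then every $A$ has a unique decomposition if and only if the Schatten class is the direct sum of this closure and of its own intersection with $\Sub^\perp$. If the two subspaces span but overlap, every $A$ has a continuum of decompositions. If they do not span, a generic $A$ has none. No smallness is required of $A-I$.

The matrix theory goes back to covariance selection and maximum determinant completion \cite{Dempster,GJSW}. Bakonyi and Woerdeman \cite{BW} treated general subspaces of Hermitian matrices, and Zwiernik \cite{Zwiernik} allows other matrix functions in place of the inverse. For operators and kernels, the completion theorems known to us assume a band or junction-tree structure \cite{DG,GKW,WP}. Convex problems involving the Carleman determinant appear in \cite{Faybusovich,WMP}. With that determinant the matrix argument settles the case $p=2$ (Lemma~\ref{lem:HS} below), for which we claim no novelty. For $p>2$ the objective can be infinite on the entire feasible set, and the variational argument is not available. The closest precedent in that range is the factorization theory of Gohberg and Krein \cite[Chapter~IV]{GK2}, which ties the triangular factorization of $I+K$ to the boundedness of triangular truncation. We borrow from it the idea of splitting $K$ into a small part and a part of finite rank. That theory relies on triangular operators forming an algebra, whereas our subspaces have no multiplicative structure.

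We also show that the results are sharp. The only operators that decompose for all traceless subspaces are the Hilbert--Schmidt perturbations of scalars. Uniqueness can fail for every $p>2$, and existence for every $p\neq2$. For compact perturbations the linear condition is still sufficient, but we construct a subspace for which the nonlinear equation is always uniquely solvable although the linear one is not always solvable.

Two applications follow. The first identifies the infinite graphs on which Dempster's completion exists within a given Schatten class. The second extends to operators the variational form of the bilinear triangular decomposition of \cite{DZ}.

\smallskip
\noindent\textbf{Outline.}
The decomposition theorems are stated and proved in Section~\ref{sec:thm}, which ends with the sharpness statements. Sections~\ref{sec:graph} and~\ref{sec:tri} contain the applications, and Section~\ref{sec:concl} lists what remains open. The counterexamples are constructed in Appendix~\ref{app}.

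\section{Decomposition Theorems}
\label{sec:thm}

Let $H$ be a separable Hilbert space, real or complex, and let $\Sym$ be the real Banach space of bounded self-adjoint operators on $H$, with the operator norm $\|\cdot\|$. We write $\Sym_+$ for the positive semidefinite cone. An operator is \emph{positive definite}, written $A\succ0$, if it lies in $\Sym_+$ and has a bounded inverse. For $1\le p<\infty$, let $\J_p$ be the self-adjoint part of the Schatten class, with norm $\|\cdot\|_p$. Let $\J_\infty$ be the space of compact self-adjoint operators.

Throughout, $\Sub$ is a closed linear subspace of $\J_1$, so that its annihilator
\[
\Sub^\perp:=\{B\in\Sym:\ \tr(BC)=0\ \text{for all } C\in\Sub\}
\]
is well defined. Given $A\succ0$, we look for $B$ and $C$ with
\begin{equation}
\label{eq:dec}
A=B^{-1}+C,\qquad B\succ0,\qquad B\in\Sub^\perp .
\end{equation}

\begin{theorem}[Decomposition of all operators]
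\label{thm:all}
\leavevmode
\begin{enumerate}
\item[\textbf{(i)}] Suppose that
\begin{equation}
\label{eq:nopsd}
\Sub\cap\Sym_+=\{0\}
\end{equation}
and that, for some $\kappa<\infty$,
\begin{equation}
\label{eq:rank}
\|C\|_1\le\kappa\|C\|\qquad\text{for all } C\in\Sub .
\end{equation}
Then for every $A\succ0$, equation \eqref{eq:dec} has exactly one solution with $C\in\Sub$.
\item[\textbf{(ii)}] Conversely, suppose that for every $A\succ0$, equation \eqref{eq:dec} has a solution with $C$ compact, whether or not $C\in\Sub$. Then \eqref{eq:nopsd} and \eqref{eq:rank} hold.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:rank} is automatic when $\dim\Sub<\infty$. It also holds when the elements of $\Sub$ have bounded rank, for example for infinite matrices supported on finitely many fixed rows and columns. When it fails, only some operators decompose, and the next theorem describes how they are distributed.

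By an \emph{ideal} we mean the self-adjoint part $\J$ of a symmetrically normed ideal in which the finite rank operators are dense \cite{GK1,Simon}. Thus $\J$ is a separable Banach space with $\J_1\subset\J\subset\J_\infty$, and
\[
\|X\|\le\|X\|_\J\le\|X\|_1,\qquad \|UXV\|_\J\le\|U\|\,\|X\|_\J\,\|V\| .
\]
We call $\J$ \emph{admissible} if $\J\subset\J_2$ or $\J\supset\J_2$. Either inclusion is continuous by the closed graph theorem. Every $\J_p$, $1\le p\le\infty$, is admissible. Put
\[
\Sub_\J:=\text{the closure of $\Sub$ in $\J$},\qquad \T_\J:=\Sub^\perp\cap\J ,
\]
and abbreviate these to $\Sub_p$ and $\T_p$ when $\J=\J_p$. A \emph{$\J$-decomposition} of $A$ is a solution of \eqref{eq:dec} with $C\in\Sub_\J$.

The positive definite operators are partitioned into \emph{$\J$-classes} $\Cl=\{A\succ0:\ A-G\in\J\}$, where $G\succ0$. Each class is an open subset of an affine copy of $\J$. We call $\Cl$ \emph{feasible} if it contains an operator whose inverse belongs to $\Sub^\perp$. If some $A\in\Cl$ has a $\J$-decomposition, then $B^{-1}\in\Cl$, so only feasible classes are of interest.

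\begin{theorem}[Trichotomy]
\label{thm:main}
Let $\J$ be an admissible ideal, let $\Cl$ be a feasible $\J$-class, and let $G\in\Cl$. Consider the linear condition
\begin{equation}
\label{eq:split}
\J=G\,\T_\J\,G+\Sub_\J .
\end{equation}
\begin{enumerate}
\item[\textbf{(i)}] If \eqref{eq:split} holds and the sum is direct, then every $A\in\Cl$ has exactly one $\J$-decomposition. It is a real analytic function of $A$ in the norm of $\J$.
\item[\textbf{(ii)}] If \eqref{eq:split} holds and the sum is not direct, then the set of $\J$-decompositions of every $A\in\Cl$ has the cardinality of the continuum.
\item[\textbf{(iii)}] If \eqref{eq:split} fails and $\J\neq\J_\infty$, then the operators that have a $\J$-decomposition form a meager subset of $\Cl$.
\end{enumerate}
Which case occurs does not depend on the choice of $G\in\Cl$.
\end{theorem}

For $\J\ne\J_\infty$ the three hypotheses are exhaustive and, by Baire's theorem, the three conclusions exclude one another. Each implication is then an equivalence.

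We will normalize by congruence. For $R\succ0$, replacing $(A,G,C,\Sub,B)$ by
\[
(RAR,\ RGR,\ RCR,\ R\Sub R,\ R^{-1}BR^{-1})
\]
preserves the hypotheses and conclusions of both theorems, apart from the value of $\kappa$. We will also use two elementary facts. If $G=B^{-1}\succ0$ and $G'=B'^{-1}\succ0$, then
\begin{equation}
\label{eq:resolvent}
G-G'=G(B'-B)G'=G'(B'-B)G,
\end{equation}
and, for $X\in\J_2$,
\begin{equation}
\label{eq:coercive}
\tr(XGXG')=\|G^{1/2}XG'^{1/2}\|_2^2\ge\frac{\|X\|_2^2}{\|B\|\,\|B'\|}.
\end{equation}
Note also that $\T_2$ is the orthogonal complement of $\Sub_2$ in the Hilbert space $\J_2$.

\subsection{The variational formulation}

Let $f(s)=s-\log(1+s)$ for $s>-1$ and $f(s)=+\infty$ otherwise. For $Y\in\J_2$ set $\Phi(Y):=\tr f(Y)$. This is finite exactly when $I+Y\succ0$, and then $\Phi(Y)=-\log\det_2(I+Y)$, where $\det_2$ is the Carleman determinant.

By Jensen's inequality, $\Phi(Y)$ is the supremum of $\sum_i f(\langle Ye_i,e_i\rangle)$ over finite orthonormal systems $(e_i)$. Hence $\Phi$ is weakly lower semicontinuous. The bound $f(s)\ge s^2/(2+2|s|)$ gives $\Phi(Y)\ge\|Y\|_2^2/(2+2\|Y\|_2)$, so the sublevel sets of $\Phi$ are weakly compact. For Hilbert--Schmidt $Y$ and $W$ one has \cite[Chapter~9]{Simon}
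\[
{\det}_2\big((I+Y)(I+W)\big)={\det}_2(I+Y)\,{\det}_2(I+W)\,e^{-\tr(YW)},
\]
and $\det_2(I+W)=1+O(\|W\|_2^2)$ as $W\to0$. Taking $W=t(I+Y)^{-1}V$ we obtain, when $I+Y\succ0$,
\begin{equation}
\label{eq:grad}
\frac{d}{dt}\Big|_{t=0}\Phi(Y+tV)=\tr\big((I-(I+Y)^{-1})V\big),\qquad V\in\J_2 .
\end{equation}

\begin{lemma}[The Hilbert--Schmidt case]
\label{lem:HS}
\leavevmode
\begin{enumerate}
\item[\textbf{(i)}] Let $B_0\in\Sub^\perp$ be positive definite. Every $A\succ0$ with $A-B_0^{-1}\in\J_2$ has a $\J_2$-decomposition.
\item[\textbf{(ii)}] If $A=B^{-1}+C$ and $A'=B'^{-1}+C'$ are $\J_2$-decompositions and $A-A'\in\J_2$, then
\[
\|B-B'\|_2\le\|B\|\,\|B'\|\,\|A-A'\|_2 .
\]
In particular, an operator has at most one $\J_2$-decomposition.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} By congruence assume $B_0=I$. The function $\Phi$ is finite at $A-I$, so it attains a finite minimum on the closed affine space $A-I+\Sub_2$, say at $Y$. Put $B=(I+Y)^{-1}$ and $C=A-I-Y\in\Sub_2$. By \eqref{eq:grad}, $B-I$ is orthogonal to $\Sub_2$. Hence $B\in\Sub^\perp$.

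\textbf{(ii)} By \eqref{eq:resolvent}, the operator $X=B'-B$ lies in $\T_2$, and $B^{-1}XB'^{-1}=A-A'-(C-C')$. Therefore
\[
\tr(XB^{-1}XB'^{-1})=\tr\big(X(A-A')\big)\le\|X\|_2\|A-A'\|_2 ,
\]
and \eqref{eq:coercive} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

Both directions use the following standard gliding hump argument.

\begin{lemma}
\label{lem:hump}
Let $Z_k\in\J_1$ satisfy $\|Z_k\|_1=1$ and $\|Z_kv\|\to0$ for every $v\in H$. Then there is $W\in\Sym$ such that $\tr(WZ_k)$ does not tend to $0$.
\end{lemma}

\begin{proof}
For every finite rank projection $P$ we have $\|PZ_k\|_1=\|Z_kP\|_1\to0$. We choose indices $k_1<k_2<\cdots$ and mutually orthogonal finite rank projections $Q_j$ inductively. With $P=Q_1+\dots+Q_{j-1}$, take $k_j$ such that $\|Z_{k_j}-(I-P)Z_{k_j}(I-P)\|_1<\frac18$. Then take $Q_j\le I-P$ such that $\|Z_{k_j}-Q_jZ_{k_j}Q_j\|_1<\frac14$. The orthogonal sum $W=\sum_j\operatorname{sign}(Q_jZ_{k_j}Q_j)$ is a self-adjoint contraction, and
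\[
\tr(WZ_{k_j})\ge\|Q_jZ_{k_j}Q_j\|_1-\tfrac14\ge\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The first two steps follow the plan of \cite{DZ} and prove \textbf{(i)}. In them we assume, by congruence, that $A=I$.

\smallskip
\emph{Step 1: The feasible set is bounded.}
By \eqref{eq:rank}, $\|C\|_2\le\|C\|_1\le\kappa\|C\|_2$ on $\Sub$. Thus $\Sub=\Sub_2$ is a Hilbert space, on which $C\mapsto\tr(WC)$ is continuous for every $W\in\Sym$. Let
\[
\Omega:=\{Y\in\Sub:\ I+Y\succeq0\},
\]
and suppose that $Y_k\in\Omega$ with $t_k:=\|Y_k\|_1\to\infty$. After passing to a subsequence, $Z_k:=Y_k/t_k$ converges weakly in $\Sub$ to some $Z$. The operators $M_k:=Z_k+I/t_k$ are positive semidefinite, so $Z\succeq0$, and $Z=0$ by \eqref{eq:nopsd}. For every $v\in H$ it follows that
\[
\|M_kv\|^2\le\|M_k\|\,\langle M_kv,v\rangle\to0 ,
\]
and so $\|Z_kv\|\to0$. Lemma~\ref{lem:hump} now contradicts the weak convergence of $Z_k$ to $0$.

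\smallskip
\emph{Step 2: Existence and uniqueness.}
The set $\Omega$ is closed, convex and bounded, hence weakly compact. The function $Y\mapsto\Phi(Y)-\tr Y$ is weakly lower semicontinuous on $\Omega$ and vanishes at $0$. It therefore has a minimizer $Y$, and $I+Y\succ0$. By \eqref{eq:grad}, $\tr((I+Y)^{-1}V)=0$ for all $V\in\Sub$. So $B=(I+Y)^{-1}$ and $C=-Y$ solve \eqref{eq:dec}. Uniqueness follows from Lemma~\ref{lem:HS}\textbf{(ii)}.

\smallskip
\emph{Step 3: Necessity.}
Under the hypothesis of \textbf{(ii)}, $\Sub^\perp$ contains some $B\succ0$. Since $\tr(BC)>0$ for every nonzero $C\in\J_1\cap\Sym_+$, condition \eqref{eq:nopsd} holds.

Next let $W\succ0$ and decompose $W^{-1}=B^{-1}+C$ with $C$ compact. Then $B-W=WCB$ is compact. The positive definite operators span $\Sym$, so
\begin{equation}
\label{eq:cocompact}
\Sym=\Sub^\perp+\J_\infty .
\end{equation}
If \eqref{eq:rank} failed, there would be $Z_k\in\Sub$ with $\|Z_k\|_1=1$ and $\|Z_k\|\to0$. Then $\tr(KZ_k)\to0$ for $K$ of finite rank, and by approximation for all compact $K$. By \eqref{eq:cocompact}, $\tr(WZ_k)\to0$ for all $W\in\Sym$, contrary to Lemma~\ref{lem:hump}.
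\end{proof}

\subsection{Stability of the linear condition}

Write $\E_\J:=\T_\J\times\Sub_\J$, normed by $\|X\|_\J+\|C\|_\J$, and $\E_2:=\T_2\times\Sub_2$. For $G,G'\succ0$ define
\[
\Lin_{G,G'}(X,C):=\tfrac12\,(GXG'+G'XG)+C .
\]
Condition \eqref{eq:split} says that $\Lin_{G,G}:\E_\J\to\J$ is surjective, and the sum is direct exactly when this map is injective.

\begin{lemma}[Compact perturbations]
\label{lem:transfer}
Let $G_0,G,G'\succ0$.
\begin{enumerate}
\item[\textbf{(i)}] The map $\Lin_{G,G'}:\E_2\to\J_2$ is an isomorphism.
\item[\textbf{(ii)}] Let $\J$ be admissible, and let $G-G_0$ and $G'-G_0$ be compact. If $\Lin_{G_0,G_0}:\E_\J\to\J$ is surjective, so is $\Lin_{G,G'}:\E_\J\to\J$. If the former is bijective, so is the latter.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Let $P$ be the orthogonal projection of $\J_2$ onto $\T_2$. By \eqref{eq:coercive} and the Lax--Milgram theorem, $X\mapsto P\Lin_{G,G'}(X,0)$ is invertible on $\T_2$. Since $\ker P=\Sub_2$, the claim follows.

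\textbf{(ii)} Surjectivity and bijectivity are open conditions on bounded operators between Banach spaces. So we can choose $\tilde G,\tilde G'\succ0$ such that $G-\tilde G$ and $G'-\tilde G'$ have finite rank, and so close to $G_0$ in operator norm that $\tilde\Lin:=\Lin_{\tilde G,\tilde G'}$ is surjective, respectively bijective, from $\E_\J$ to $\J$. Put $\Lin:=\Lin_{G,G'}$. Every value of $\Lin-\tilde\Lin$ is an operator of finite rank, and hence lies in $\J\cap\J_2$.

Suppose that $\J\supset\J_2$, so that $\E_\J\supset\E_2$. Given $K\in\J$, write $K=\tilde\Lin z$ with $z\in\E_\J$. Then $K-\Lin z\in\J_2=\Lin(\E_2)$, so $\Lin$ is surjective. Now let $\tilde\Lin$ be injective on $\E_\J$, and let $z\in\E_\J$ satisfy $\Lin z=0$. Then $\tilde\Lin z\in\J_2=\tilde\Lin(\E_2)$, which forces $z\in\E_2$. Hence $z=0$ by \textbf{(i)}.

Suppose that $\J\subset\J_2$, so that $\E_\J\subset\E_2$. Injectivity follows from \textbf{(i)}. Given $K\in\J$, write $K=\Lin z$ with $z\in\E_2$. Then $\tilde\Lin z\in\J=\tilde\Lin(\E_\J)$. As $\tilde\Lin$ is injective on $\E_2$, we conclude that $z\in\E_\J$.
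\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the Lyusternik--Graves theorem in the following form \cite[Chapter~5]{DR}. Let $\Theta$ be a $C^1$ map from an open subset of a Banach space into a Banach space, and suppose that $\Theta'(z)$ is surjective. Then there is $c<\infty$ such that
\begin{equation}
\label{eq:LG}
\dist\big(z',\Theta^{-1}(A')\big)\le c\,\|\Theta(z')-A'\|
\qquad\text{for all $(z',A')$ near $(z,\Theta(z))$.}
\end{equation}
In particular, these sets $\Theta^{-1}(A')$ are nonempty.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Independence of $G$ follows from Lemma~\ref{lem:transfer}\textbf{(ii)}. By feasibility and congruence we may assume that $I\in\Cl\cap\Sub^\perp$. In any $\J$-decomposition of an $A\in\Cl$ we then have $B-I\in\T_\J$. The $\J$-decompositions of $A$ thus correspond, through $B=I+X$, to the points of $\Theta^{-1}(A)$, where
\[
\Theta(X,C):=(I+X)^{-1}+C,\qquad (X,C)\in\E_\J,\quad I+X\succ0 .
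\]
By the Neumann series, $\Theta$ is a real analytic map from an open subset of $\E_\J$ into $I+\J$. Its derivative at $(X,C)$ is
\begin{equation}
\label{eq:derivative}
(\dot X,\dot C)\mapsto\Lin_{B^{-1},B^{-1}}(-\dot X,\dot C),\qquad\text{where } B^{-1}=(I+X)^{-1}\in\Cl .
\end{equation}

\smallskip
\emph{Step 1: Existence under \eqref{eq:split}.}
Fix $A\in\Cl$, and suppose first that $\J\supset\J_2$. The derivative $\Theta'(0)$ is surjective. By \eqref{eq:LG} with $z=z'=0$, every $A'\in I+\J$ close to $I$ has a $\J$-decomposition $A'=B_1^{-1}+C_1$ with $\|C_1\|\le2c\|A'-I\|_\J$. Finite rank operators are dense in $\J$, so we may take $A'=A-F$ with $F$ of finite rank and with $\|C_1\|$ so small that $A-C_1\succ0$. Now
\[
A-C_1=B_1^{-1}+F ,
\]
so Lemma~\ref{lem:HS}\textbf{(i)} applies with $B_0=B_1$. It gives a $\J_2$-decomposition $A-C_1=B^{-1}+C_2$. Since $\Sub_2\subset\Sub_\J$, the pair $(B,C_1+C_2)$ is a $\J$-decomposition of $A$.

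Suppose next that $\J\subset\J_2$. Lemma~\ref{lem:HS}\textbf{(i)} gives $A=(I+X)^{-1}+C$ with $(X,C)\in\E_2$. Then
\[
C-X=A-I-X^2(I+X)^{-1}\in\J+\J_1=\J .
\]
By \eqref{eq:split} with $G=I$, we have $C-X=C'-X'$ for some $(X',C')\in\E_\J\subset\E_2$. Orthogonality of $\T_2$ and $\Sub_2$ gives $C=C'\in\Sub_\J$.

\smallskip
\emph{Step 2: The number of decompositions.}
Assume the hypothesis of \textbf{(i)}, and let $(B,C)$ and $(B',C')$ be $\J$-decompositions of the same $A\in\Cl$. By \eqref{eq:resolvent},
\[
\Lin_{B^{-1},B'^{-1}}(B'-B,\ C-C')=0 .
\]
Lemma~\ref{lem:transfer}\textbf{(ii)} shows that the two decompositions coincide. It also shows that \eqref{eq:derivative} is an isomorphism at every point. The analytic inverse function theorem completes the proof of \textbf{(i)}.

Assume the hypothesis of \textbf{(ii)}, and let $z\in\Theta^{-1}(A)$. Since the hypothesis holds for every $G\in\Cl$, the derivative $\Theta'(z)$ is surjective and annihilates some $h\ne0$. Then $\Theta(z+th)=A+O(t^2)$, and \eqref{eq:LG} provides points of $\Theta^{-1}(A)$ of the form $z+th+O(t^2)$. So $\Theta^{-1}(A)$ has no isolated points. It is nonempty by Step~1. It is a Polish space, being closed in an open subset of a separable Banach space. Hence it has the cardinality of the continuum.

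\smallskip
\emph{Step 3: Necessity of \eqref{eq:split}.}
Let $\J\neq\J_\infty$, and suppose that the decomposable operators are not meager in $\Cl$. For $m\in\mathbb N$, let $\mathcal D_m$ be the set of $A\in\Cl$ having a $\J$-decomposition with
\[
\max\big\{\|B\|,\ \|B^{-1}\|,\ \|B-I\|_\J,\ \|C\|_\J\big\}\le m .
\]
For some $m$ the closure of $\mathcal D_m$ has nonempty interior. Choose $A_1=B_1^{-1}+C_1\in\mathcal D_m$ in that interior. For all small $\rho>0$, the set $\mathcal D_m$ is dense in the open ball of radius $\rho$ about $A_1$. Put $G=B_1^{-1}$ and $\Lin=\Lin_{G,G}$. We will show that $\Lin(\E_\J)=\J$.

Let $A=B^{-1}+C\in\mathcal D_m$ lie in this ball, and put $X=B_1-B\in\T_\J$. Two applications of \eqref{eq:resolvent} give
\begin{equation}
\label{eq:remainder}
A-A_1=\Lin(X,C-C_1)+N,\qquad N:=GXB^{-1}XG ,
\end{equation}
where $\|X\|_\J\le2m$ and $\|C-C_1\|_\J\le2m$. We claim that $\rho$ and a constant $M$ can be fixed so that, for every such $A$,
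\begin{equation}
\label{eq:claim}
\|N-\Lin w\|_\J\le\rho/4\qquad\text{for some $w\in\E_\J$ with $\|w\|\le M$.}
\end{equation}

If $\J\subset\J_2$, then Lemma~\ref{lem:HS}\textbf{(ii)} gives
\[
\|N\|_\J\le\|N\|_1\le m^3\|X\|_2^2\le m^7\|A-A_1\|_2^2=O(\rho^2),
\]
uniformly in $A$. So \eqref{eq:claim} holds with $w=0$ once $\rho$ is small.

If $\J\supset\J_2$, fix any $\rho$ as above, and let $\varphi(k)$ be the $\J$-norm of a projection of rank $k$. This sequence is nondecreasing. It is also unbounded: otherwise $\|\cdot\|_\J$ and $\|\cdot\|$ would be equivalent on finite rank operators, and $\J$ would equal $\J_\infty$. Fix $k$ with $4m^5/\varphi(k)\le\rho/4$. Let $X_k$ be obtained from $X$ by replacing its $k$ eigenvalues of largest modulus by zero. Then
\[
\|X_k\|_\J\le2m,\qquad \|X_k\|\le\frac{\|X\|_\J}{\varphi(k)}\le\frac{2m}{\varphi(k)} .
\]
Hence $N_k:=GX_kB^{-1}X_kG$ satisfies $\|N_k\|_\J\le4m^5/\varphi(k)\le\rho/4$. The self-adjoint operator $N-N_k$ has rank at most $2k$ and norm at most $8m^5$, so $\|N-N_k\|_2\le8m^5\sqrt{2k}$. By Lemma~\ref{lem:transfer}\textbf{(i)}, $N-N_k=\Lin w$ with $w$ bounded in $\E_2$, and therefore in $\E_\J$, independently of $A$. This proves \eqref{eq:claim}.

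Now let $K\in\J$ with $\|K\|_\J<\rho$. By density, \eqref{eq:remainder} and \eqref{eq:claim}, there is $z_0\in\E_\J$ with $\|z_0\|\le M+4m$ and $\|K-\Lin z_0\|_\J<\rho/2$. Apply the same statement to $2(K-\Lin z_0)$ to get $z_1$, and continue. The result is $K=\Lin\big(\sum_{j\ge0}2^{-j}z_j\big)$. Thus \eqref{eq:split} holds, and \textbf{(iii)} is proved.
\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:HS} and Theorem~\ref{thm:main} use only that the allowed operators $B$ lie in a fixed coset of $\Sub^\perp$. The theorem therefore remains true if $\Sub^\perp$ is replaced by a translate in \eqref{eq:dec} and in the definition of feasibility. In that form it also contains the existence and uniqueness theorem of \cite{BW}.
\end{remark}

\subsection{Sharpness}
\label{sec:sharp}

Let $\dim H=\infty$. Call $\Sub$ \emph{traceless} if $I\in\Sub^\perp$. A traceless subspace satisfies \eqref{eq:nopsd}, and makes the class of every positive scalar feasible. The two propositions below are proved in Appendix~\ref{app}.

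\begin{proposition}[Operators that decompose for every subspace]
\label{prop:universal}
Let $A\succ0$. If $A\in\R I+\J_2$, then $A$ has a unique $\J_2$-decomposition for every traceless $\Sub$. If $A\notin\R I+\J_2$, then there is a traceless $\Sub$ for which \eqref{eq:dec} has no solution, even with $C$ in the weak$^*$ closure of $\Sub$ in $\Sym$.
\end{proposition}

\begin{proposition}[All cases occur]
\label{prop:cases}
Consider traceless subspaces $\Sub$, with $\J=\J_p$ and $G=I$.
\begin{enumerate}
\item[\textbf{(i)}] Case \textbf{(ii)} of Theorem~\ref{thm:main} occurs for some $\Sub$ if and only if $2<p\le\infty$. Condition \eqref{eq:split} fails for some $\Sub$ if and only if $p\neq2$.
\item[\textbf{(ii)}] There is an $\Sub$ with $\T_\infty+\Sub_\infty\ne\J_\infty$ for which every positive definite $A\in I+\J_\infty$ has exactly one $\J_\infty$-decomposition. Thus the restriction $\J\ne\J_\infty$ cannot be dropped from Theorem~\ref{thm:main}\textbf{(iii)}.
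\end{enumerate}
\end{proposition}

\section{Positive Definite Completion}
\label{sec:graph}

Let $H=\ell_2(\mathbb N)$, and let $E\subset\mathbb N\times\mathbb N$ be symmetric and contain the diagonal. We regard $E$ as a graph, and write $\Pi_E$ for the map that sets to zero all matrix entries outside $E$. An \emph{$E$-completion} of $A\succ0$ is an operator $\Sigma\succ0$ that agrees with $A$ on $E$ and whose inverse vanishes outside $E$. For finite matrices this is the maximum determinant completion of \cite{Dempster,GJSW}. No chordality is assumed below.

\begin{corollary}
\label{cor:graph}
Let $\J$ be admissible, and let $\Cl$ be the $\J$-class of $I$.
\begin{enumerate}
\item[\textbf{(i)}] If $\Pi_E(\J)\subset\J$, then every $A\in\Cl$ has exactly one $E$-completion in $\Cl$.
\item[\textbf{(ii)}] If $\Pi_E(\J)\not\subset\J$ and $\J\ne\J_\infty$, then only a meager set of $A\in\Cl$ have an $E$-completion in $\Cl$.
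\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Sub$ consist of the elements of $\J_1$ that vanish on $E$. Finite rank operators are dense in each ideal, so the finite sections of any element converge to it in the norm of that ideal. Consequently $\Sub_\J$ consists of the elements of $\J$ that vanish on $E$, and $\Sub^\perp$ consists of the elements of $\Sym$ that vanish outside $E$. In particular $I\in\Sub^\perp$. The $E$-completions of $A$ in $\Cl$ are precisely the operators $B^{-1}$ arising from $\J$-decompositions of $A$. The sum $\T_\J+\Sub_\J$ is direct, and it equals $\J$ if and only if $\Pi_E(\J)\subset\J$. Apply Theorem~\ref{thm:main}.
\end{proof}

For $1\le p<\infty$, the completion theorem therefore holds in $I+\J_p$ exactly when the indicator of $E$ is a Schur multiplier of $\J_p$.

\begin{remark}
If $E$ has bounded degree, part \textbf{(i)} applies to every admissible ideal, including $\J_1$ and $\J_\infty$. Indeed, the edges split into finitely many matchings. Truncation to a matching is a difference of two block diagonal truncations, and these are contractions on $\J$.
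\end{remark}

\section{A Triangular Decomposition for Operators}
\label{sec:tri}

The next result extends \cite[Section~5]{DZ} to operators on $\ell_2(\mathbb N)$. The block matrix in the proof is taken from there. We use Macaev's theorem \cite[Chapter~III]{GK2}: for $1<p<\infty$, the strictly upper triangular part of a matrix in the Schatten $p$-class belongs to that class.

\begin{corollary}
\label{cor:tri}
Let $1<p<\infty$, and let $A,\Lambda\in I+\J_p$ be positive definite. There is exactly one strictly upper triangular $U$ in the Schatten $p$-class such that
\[
S_U:=\Lambda-U-U^*-UAU^*\succ0\qquad\text{and}\qquad S_U^{-1}(I+UA)\ \text{is lower triangular.}
\]
If $I+UA$ is invertible, then $\Lambda=L+U+UAL$ for a bounded lower triangular $L$.
\end{corollary}

\begin{proof}
On $\ell_2\oplus\ell_2$ put
\[
C_U=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad
R=\begin{pmatrix}\Lambda+A^{-1}&-A^{-1}\\-A^{-1}&A^{-1}\end{pmatrix},\qquad
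G=\begin{pmatrix}2I&-I\\-I&I\end{pmatrix}.
\]
Let $\Sub$ consist of the $C_U$ with $U$ strictly upper triangular and of trace class. Then $\Sub_p$ is described in the same way with $U$ in the Schatten $p$-class, and $\Sub^\perp$ consists of the self-adjoint operators whose $(1,2)$ block is lower triangular. The operator $R$ belongs to the $\J_p$-class of $G$. This class is feasible, because $G^{-1}=\bigl(\begin{smallmatrix}I&I\\I&2I\end{smallmatrix}\bigr)\in\Sub^\perp$.

The $(1,2)$ block of $G^{-1}C_UG^{-1}$ is $2U+U^*$. For $K\in\J_p$, therefore, $K-G^{-1}C_UG^{-1}\in\Sub^\perp$ if and only if $2U$ is the strictly upper triangular part of $K_{12}$. By Macaev's theorem, $\J_p=\T_p\oplus G^{-1}\Sub_pG^{-1}$. Theorem~\ref{thm:main}\textbf{(i)} now gives a unique $C_U\in\Sub_p$ with $R-C_U\succ0$ and $(R-C_U)^{-1}\in\Sub^\perp$.

The Schur complement of the $(2,2)$ block of $R-C_U$ is $S_U$. So $R-C_U\succ0$ if and only if $S_U\succ0$, and in that case the $(1,2)$ block of the inverse is $N:=S_U^{-1}(I+UA)$. This proves the first assertion.

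Suppose that $I+UA$ is invertible. The invertible operator $N^*$ maps the span of the first $n$ basis vectors into itself, hence onto itself, for every $n$. So $N^{-1}$ is lower triangular. Then $L:=N^{-1}+U^*$ is lower triangular, and $(I+UA)L=S_U+U^*+UAU^*=\Lambda-U$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For matrices, the inverse decomposition is governed by the single condition \eqref{eq:nopsd}. For operators, two further conditions appear, both automatic in finite dimension. The norm equivalence \eqref{eq:rank} is what is needed to decompose every operator. The linear splitting \eqref{eq:split} decides existence and uniqueness throughout a feasible class, for every admissible ideal other than the compact operators.

Three questions are not settled here. For $\J_\infty$ we have a sufficient condition, and Proposition~\ref{prop:cases}\textbf{(ii)} shows that it is not necessary. We have not treated ideals that neither contain nor are contained in $\J_2$. Finally, if $C$ may be any element of the weak$^*$ closure of $\Sub$, then Proposition~\ref{prop:universal} identifies the operators that decompose for all traceless subspaces, but we do not characterize the subspaces for which all operators decompose.

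\appendix

\section{Proofs of the sharpness results}
\label{app}

All the counterexamples have the form
\begin{equation}
\label{eq:exS}
\Sub=\{C\in\J_1:\ \tr C=0\ \text{and}\ \tr(T_kC)=0\ \text{for all }k\},
\end{equation}
where the $T_k$ are traceless self-adjoint operators of finite rank. By the bipolar theorem, $\Sub^\perp$ is the weak$^*$ closed span of $I$ and the $T_k$.

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
If $A\in\beta I+\J_2$, then $\beta>0$, and Lemma~\ref{lem:HS} applies with $B_0=\beta^{-1}I$.

Let $A\notin\R I+\J_2$, and let $H'$ be a closed subspace of finite codimension. We claim that $U\mapsto\tr(UA)$ is unbounded, with respect to $\|\cdot\|_2$, on the traceless self-adjoint finite rank operators supported in $H'$. Otherwise it would be represented there by some $K\in\J_2$. Testing on differences of rank one projections would show that $\langle(A-K)v,v\rangle$ is constant on the unit sphere of $H'$. The compression of $A-K$ to $H'$ would be scalar, giving $A\in\R I+\J_2$.

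We can therefore choose, inductively, mutually orthogonal finite-dimensional subspaces $H_k$ and operators $T_k=U_k+P_k-P_k'$ supported in $H_k$, as follows. The operator $U_k$ is traceless and self-adjoint, with $\|U_k\|_2\le1$ and $\tr(U_kA)\ge k$. The rank one projections $P_k,P_k'$ are orthogonal to each other and to the range of $U_k$. Thus
\[
\tr T_k=0,\qquad \|T_k\|=1,\qquad \|T_k\|_2^2\le3,\qquad \tr(T_kA)\to\infty .
\]
Define $\Sub$ by \eqref{eq:exS}, and suppose that \eqref{eq:dec} holds with $C$ in its weak$^*$ closure. Then $\tr(T_kC)=0$. By the description of $\Sub^\perp$, the operator $B$ acts on $H_k$ as $\beta_kI+s_kT_k$ for some real $\beta_k,s_k$. The number $\beta_k$ is the mean of the eigenvalues of $B$ on $H_k$. Hence $\beta_k^{-1}\le\|B^{-1}\|$ and $|s_k|\le\|B\|$. It follows that
\[
|\tr(T_kA)|=\big|\tr\big(T_k(B^{-1}-\beta_k^{-1}I)\big)\big|
=\frac{|s_k|}{\beta_k}\tr(T_k^2B^{-1})\le3\|B\|\,\|B^{-1}\|^2
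\]
for all $k$, a contradiction.
\end{proof}

The examples for Proposition~\ref{prop:cases} come from radial functions on a $d$-ary tree. Their linear part reflects the classical fact that the $\ell_p$ spectrum of the Laplacian on a tree depends on $p$ \cite{FP}.

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
\emph{Step 1: A family of subspaces.}
Fix an integer $d\ge2$ and a number $0<\lambda\le\frac14$. For a bounded real sequence $x=(x_k)_{k\ge0}$, put $x_{-1}=0$ and
\[
z_k:=\tfrac12x_k-\lambda x_{k-1}.
\]
Let $H=\bigoplus_{k\ge0}H_k$ with $\dim H_k=4d^k$. Let $D(x)$ be the diagonal operator whose entries on $H_k$ are $x_k,-x_k,z_k,-z_k$, each repeated $d^k$ times. Then $\|D(x)\|=\|x\|_\infty$. Define $\Sub$ by \eqref{eq:exS} with $T_k=D(e_k)$, where $e_k$ is the $k$th unit sequence.

The weak$^*$ closed span of the $T_k$ is $D(\ell_\infty)$. Therefore $\Sub^\perp=\R I+D(\ell_\infty)$ and $\T_p=D(E_p)$, where
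\[
E_p:=\Big\{x:\ \sum_kd^k|x_k|^p<\infty\Big\}\quad(p<\infty),\qquad E_\infty:=c_0 .
\]
Define a bounded map $\mu:\Sym\to\ell_\infty$ by $\mu(K)_k:=\tr(T_kK)/(2d^k)$. This number is a fixed linear combination of the averages of the diagonal entries of $K$ over the blocks of $H_k$ and $H_{k+1}$. The diagonal of $K\in\J_p$ lies in $\ell_p$, or in $c_0$ if $p=\infty$, so $\mu(\J_p)\subset E_p$. Equality holds, since the diagonal operator with entries $y_k,-y_k,0,0$ is mapped to $y$.

Let $1<p\le\infty$, and let $q$ be the conjugate exponent. The annihilator of $\Sub$ in $\J_p^*=\J_q$ is $\T_q$, in which the $T_k$ span a dense subspace. Hence $\Sub_p=\J_p\cap\ker\mu$. With $M:=\mu\circ D$, we obtain
\begin{equation}
\label{eq:reduce}
\T_p+\Sub_p=\J_p\iff M(E_p)=E_p,\qquad\quad \T_p\cap\Sub_p=D(E_p\cap\ker M).
\end{equation}
Explicitly,
\begin{equation}
\label{eq:M}
(Mx)_k=x_k+\tfrac12z_k-\lambda d\,z_{k+1}.
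\end{equation}

\smallskip
\emph{Step 2: Proof of \textbf{(i)}.}
By Lemma~\ref{lem:transfer}\textbf{(i)}, the sum $\T_p+\Sub_p$ is always direct for $p\le2$, and \eqref{eq:split} always holds for $p=2$.

Let $2<p\le\infty$. Choose $d$ so large that $\theta:=d^{1/p-1/2}<\frac15$, and take $\lambda=d^{-1/2}$. In terms of $u_k=d^{k/2}x_k$, the equation $Mx=y$ reads
\[
u_{k+1}=\tfrac92u_k-u_{k-1}-2d^{k/2}y_k .
\]
Let $(g_k)$ solve the homogeneous recursion with $g_{-1}=0$ and $g_0=1$. By induction it is increasing and $0<g_k\le5^k$ for $k\ge0$. The general solution, with $x_0$ arbitrary, is
\[
d^{k/p}x_k=\theta^kg_k\,x_0-2\sum_{j<k}\theta^{k-j}g_{k-1-j}\;d^{j/p}y_j .
\]
Since $5\theta<1$, the sum is a convolution with a summable sequence. So $x\in E_p$ for every $y\in E_p$ and every $x_0$. By \eqref{eq:reduce}, $\T_p+\Sub_p=\J_p$ and there is a nonzero $Z\in\T_p\cap\Sub_p$. This is case \textbf{(ii)} of Theorem~\ref{thm:main}.

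As a functional on $\J_q$, the same $Z$ annihilates $\Sub_q$ because $Z\in\T_p$, and it annihilates $\T_q$ because $Z\in\Sub_p$. Hence \eqref{eq:split} can fail for every exponent $1\le q<2$. For $p>2$, apply Proposition~\ref{prop:universal} to an $A\succ0$ with $A-I\in\J_p\setminus\J_2$. For the resulting subspace $A$ has no $\J_p$-decomposition, so \eqref{eq:split} fails by Theorem~\ref{thm:main}.

\smallskip
\emph{Step 3: The subspace for \textbf{(ii)}.}
Take $d=18$ and $\lambda=\frac14$. Then $4z_k=2x_k-x_{k-1}$, and \eqref{eq:M} becomes
\[
(Mx)_k=\big(x_{k-1}+\tfrac92z_k\big)-\big(x_k+\tfrac92z_{k+1}\big).
\]
For $x\in c_0$ the partial sums of $Mx$ are therefore bounded. So the sequence $1/(k+1)$ is not in $M(c_0)$, and $\T_\infty+\Sub_\infty\neq\J_\infty$.

Let $A\in I+\J_\infty$ be positive definite. Since $\mu(I)=0$, we have $y:=\mu(A)\in c_0$. The $\J_\infty$-decompositions of $A$ correspond to the operators $B=I-D(x)$ with $x\in c_0$, $\|x\|_\infty<1$ and $\mu(B^{-1})=y$. With $\psi(s):=s/(1-s^2)$, the last condition is
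\begin{equation}
\label{eq:nonlinear}
\psi(x_k)+\tfrac12\psi(z_k)-\tfrac92\psi(z_{k+1})=y_k,\qquad k\ge0 .
\end{equation}
The function $\psi$ is odd and strictly increasing on $(-1,1)$.

\smallskip
\emph{Step 4: Existence.}
The function
\[
h(s):=\psi(s)-4\psi(s/4)=\frac{s}{1-s^2}-\frac{s}{1-s^2/16}
\]
is positive on $(0,1)$ and tends to $\infty$ as $s\to1$. Let $x\in c_0$ solve \eqref{eq:nonlinear}, with $s=\|x\|_\infty<1$. After changing the signs of $x$ and $y$ if necessary, $x_k=s$ for some $k$. Then $z_k\ge s/4\ge z_{k+1}$, and \eqref{eq:nonlinear} gives
\begin{equation}
\label{eq:max}
h(\|x\|_\infty)\le\|y\|_\infty .
\end{equation}

Approximate $A$ in norm by operators $A^{(n)}\succ0$ with $A^{(n)}-I$ of finite rank. Lemma~\ref{lem:HS} gives solutions $x^{(n)}\in c_0$ of \eqref{eq:nonlinear} with right-hand sides $\mu(A^{(n)})$, and these right-hand sides converge uniformly to $y$. By \eqref{eq:max}, $\sup_n\|x^{(n)}\|_\infty<1$. A subsequence converges coordinatewise to a solution $x$ of \eqref{eq:nonlinear} with $\|x\|_\infty<1$.

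To see that $x\in c_0$, let $s=\limsup_k|x_k|$. After a change of sign we may assume that $x_k\to s$ along a subsequence. Along it, $\liminf z_k\ge s/4\ge\limsup z_{k+1}$. Hence $h(s)\le\lim y_k=0$, so $s=0$.

\smallskip
\emph{Step 5: Uniqueness.}
Let $x,x'\in c_0$ be distinct solutions. Equation \eqref{eq:nonlinear} determines $z_{k+1}$ as a strictly increasing function of $x_k$ and of $z_k$. Moreover $z_0=x_0/2$ and $x_{k+1}=x_k/2+2z_{k+1}$. Hence $x_0\neq x_0'$. We may assume $x_0>x_0'$, and then by induction
\[
\xi_k:=x_k-x_k'>0,\qquad \zeta_k:=z_k-z_k'>0\qquad(k\ge0).
\]
Write $\psi(x_k)-\psi(x_k')=(1+a_k)\xi_k$ and $\psi(z_k)-\psi(z_k')=(1+b_k)\zeta_k$. The numbers $a_k$ and $b_k$ are the averages of
\[
\gamma(s):=\psi'(s)-1=\sum_{j\ge1}(2j+1)s^{2j}
\]
over $[x_k',x_k]$ and $[z_k',z_k]$, so they are nonnegative and tend to $0$. The function $\gamma$ is even and convex, and $\gamma(\frac34s)\le\frac9{16}\gamma(s)$. Since $z_k=\frac34(\frac23x_k-\frac13x_{k-1})$, we have $\gamma(z_k)\le\frac38\gamma(x_k)+\frac3{16}\gamma(x_{k-1})$. The same holds at every point of the segment from $x'$ to $x$, and averaging gives
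\begin{equation}
\label{eq:ab}
b_k\le\tfrac38a_k+\tfrac3{16}a_{k-1}\qquad(k\ge1).
\end{equation}
Subtracting the two copies of \eqref{eq:nonlinear} gives
\begin{equation}
\label{eq:diff}
\tfrac92(1+b_{k+1})\zeta_{k+1}=(1+a_k)\xi_k+\tfrac12(1+b_k)\zeta_k .
\end{equation}
From $4\zeta_k=2\xi_k-\xi_{k-1}$ we get $\zeta_k\le\xi_k/2$. Then \eqref{eq:diff} gives $\zeta_{k+1}\le(\frac5{18}+o(1))\xi_k$, so $\zeta_k\le\xi_{k-1}/3$ for large $k$.

Put $V_k:=\xi_k+\frac92(1+b_{k+1})\zeta_{k+1}$. By \eqref{eq:diff}, \eqref{eq:ab} and the two bounds on $\zeta_k$, for large $k$,
\[
V_k-V_{k-1}=a_k\xi_k-4b_k\zeta_k\ \ge\ \tfrac14a_k\xi_k-\tfrac14a_{k-1}\xi_{k-1}.
\]
The sequence $V_k-\frac14a_k\xi_k$ is thus eventually nondecreasing. It is eventually positive because $a_k\to0$. But it tends to $0$, since $x,x'\in c_0$. This contradiction proves \textbf{(ii)}.
\end{proof}

\end{document}
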